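# How often does projection pursuit return an outlier?

Claude

*Autonomous unpublished manuscript*

**Summary.** Nason suggested that a projection index is more robust when it returns a smaller proportion of outlying projections. He judged this definition impractical and replaced it by the *switch point*. We determine the limiting proportion when the optimizer is FastICA with random starts and runs of subpolynomial length. The data are $n$ sphered observations in $P$ dimensions, with one non-normal direction, independent normal noise and $P^{1+c}\le n\le P^{3-c}$. The index is the sample mean of an even function, and is assumed to respond monotonically, at fourth order, to the non-normal direction. Convergent runs are rare in this range, and we find the exact exponential rate of their frequency for a typical fixed data set. For kurtosis, the outlying proportion among them falls from one to zero at $n\sim P^2/|\kappa|$, where $\kappa$ is the excess kurtosis of the non-normal direction. This is exactly what the switch point predicts. For polynomial indices of degree $J\ge6$ the fall occurs at order $P^{3-4/J}$, and the switch point can rank two indices in the wrong order. For indices whose derivatives beyond the first are bounded, the proportion tends to zero throughout the range.

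*Keywords:* Exploratory projection pursuit; FastICA; Large deviations; Pseudo-outlier; Switch point

## 1 Introduction

Exploratory projection pursuit (PP) spheres a data set and then optimizes an index over its projections, usually in the hope of seeing clusters. Friedman (1987) pointed out an obstacle. A sphered observation in $P$ dimensions lies at distance about $\sqrt P$ from the origin, so it looks extreme in the projection along its own direction. Even clean data therefore offer the optimizer $n$ *pseudo-outliers*.

Nason (2001) proposed to compare indices by the proportion of outlying projections that they select. Since this depends on the optimizer, he studied a substitute, the switch point $\eta^*$. This is the distance at which an outlier earns the same index value as a pair of clusters. He predicted that pseudo-outliers are preferred when they lie beyond $\eta^*$. He left for further work the measurement of the outlying proportion among the projections that an optimizer actually finds.

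This article determines that proportion, in a high-dimensional limit, for the FastICA optimizer (Hyvärinen, 1999). It is not obvious that the switch point should be relevant. It compares the heights of two optima, whereas the proportion compares the volumes of their basins. We show that the comparisons agree for kurtosis, including the constant, and disagree for polynomials of higher degree.

Särelä and Vigário (2003) studied spike-like solutions in independent component analysis under the name of overlearning. Auddy and Yuan (2023) proved that the *global* maximizer of sample kurtosis is inconsistent when $n\ll P^2$. Ricci, Bardone and Goldt (2025) analysed a *single* FastICA step. Wu and Zhou (2023) bounded from below the time that power iteration needs to reach a component of a random overcomplete tensor, and such components are analogous to pseudo-outliers.

The closest work in method is Wu and Zhou (2024). They reduced power iteration on a spiked Gaussian tensor to a scalar polynomial recursion driven by normal noise, and they stopped the iteration by comparing successive iterates. We borrow both ideas. Here $n+1$ such recursions compete. We must follow them on events of stretched exponentially small probability, for a fixed data set which is empirically sphered and reused at every step. We know of no earlier result on this competition.

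Throughout, $Z$ is standard normal. For $x,y\in\mathbb R^n$ put $\langle x,y\rangle=n^{-1}\sum x_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Functions act on vectors coordinatewise, and limits are taken as $P\to\infty$.

## 2 An experiment to count outlying projections

### 2.1 Data and optimizer

We observe an arbitrary invertible affine image of independent vectors
$$X_i=(S_i,Z_{i2},\dots,Z_{iP}),\qquad i=1,\dots,n.$$
The coordinates are independent, the $Z_{ij}$ are standard normal and the $S_i$ are copies of a non-normal variable $S$. The motivating example is Nason's pair of clusters,
$$S=(\pm\mu+Z)/\sqrt{1+\mu^2},\qquad \mu>0,\tag{1}$$
with a fair random sign.

Let $V\subset\mathbb R^n$ be the span of the centred columns of the data matrix, and let $\Pi$ be the orthogonal projection onto $V$. The one-dimensional projections of the sphered data are exactly the unit vectors of $V$.

The *cluster projection* $s$ is the standardized version of $(S_1,\dots,S_n)$, and we write $m(y)=\langle y,s\rangle$. The $i$th *pseudo-outlier projection* $p_i$ is the projection along the $i$th sphered observation. Equivalently, $p_i$ is the unit vector along $\Pi\delta_i$, where $\delta_i$ is the $i$th coordinate vector.

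For the index $I_G(y)=n^{-1}\sum G(y_i)$, with $g=G'$, the FastICA iteration is
$$y_{t+1}=\Gamma(y_t)/\|\Gamma(y_t)\|,\qquad \Gamma(y)=\Pi g(y)-\langle g'(y),1\rangle y .$$

**Definition 1 (Run)** *Fix $0<\delta<1/4$. A run starts from a uniformly distributed unit vector $y_0\in V$. It stops, and returns $y_t$, at the first $t\le T$ with $|\langle y_t,y_{t-1}\rangle|\ge1-\delta$. It returns nothing if there is no such $t$, or if $\Gamma$ vanishes first.*

**Definition 2 (Frequencies)** *Given the data, let $F$ be the probability that a run stops. Let $F_{\rm cl}$ be the probability that it returns $y$ with $|\langle y,s\rangle|\ge1-\delta$. Let $F_{\rm out}$ be the probability that it returns $y$ with $|\langle y,p_i\rangle|\ge1-\delta$ for some $i$.*

A user who restarts until a run stops needs $1/F$ runs on average, and sees an outlying projection with probability $F_{\rm out}/F$. This ratio is Nason's proportion.

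### 2.2 Assumptions

Put $Y_m=mS+\sqrt{1-m^2}Z$, with $Z$ independent of $S$, and define
$$h(m)=\mathbb E\{Sg(Y_m)-mg'(Y_m)\}.$$
By Stein's identity, $h$ is the derivative of the population index $m\mapsto\mathbb EG(Y_m)$. We assume the following.

* **A1.** The law of $S$ is fixed and sub-Gaussian, with mean 0, variance 1 and excess kurtosis $\kappa=\mathbb ES^4-3$.
* **A2.** The function $G$ is fixed and even. It is either a polynomial of degree $J\ge4$, with $g(x)\sim\gamma x^{J-1}$, or it is *tame*, meaning that it is smooth and each derivative of order two or more is bounded.
* **A3.** We have $\beta:=\kappa\,\mathbb Eg'''(Z)/6\neq0$, and $h(m)\ne0$ for $0<m\le1$.
* **A4.** For some fixed $c>0$ we have $P^{1+c}\le n\le P^{3-c}$. Also $T=P^{o(1)}$ and $T/\log\log P\to\infty$.

The function $h$ is odd, and Taylor expansion gives $h(m)=\beta m^3+O(m^4)$. So A3 implies that $|h(m)|/|m|^3$ is bounded below. Section 4 verifies A3 for the usual indices.

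## 3 A race between the clusters and the observations

Put
$$b=\sqrt{P/n},\qquad \rho(x)=g(x)-x\,\mathbb Eg'(Z),\qquad \sigma^2=\mathbb E\rho(Z)^2,$$
and define two thresholds by
$$\eta_{\rm cl}^2=\frac{\sigma bP}{|\beta|},\qquad \eta_{\rm out}^{J-2}=\frac{\sigma}{|\gamma|b}.$$
For a tame index put $\eta_{\rm out}=\infty$.

To see their meaning, let $u_t=\sqrt P\,m(y_t)$. The appendix shows that, until the run is close to stopping,
$$u_{t+1}\approx\pm\frac{u_t^3}{\eta_{\rm cl}^2}+\text{noise},\qquad y_{t+1,i}\approx\pm\frac{y_{t,i}^{J-1}}{\eta_{\rm out}^{J-2}}+\text{noise},\tag{2}$$
with nearly standard normal noise. A run stops only after the noise has carried one of these quantities over its threshold.

**Definition 3 (Escape cost)** *For odd $d\ge3$ let*
$$A_d=\inf\Big\{\tfrac12\sum_{t=0}^K(x_t-x_{t-1}^d)^2:\ K\ge0,\ x_{-1}=0,\ x_K\ge1\Big\}.$$
*Put $\Lambda_{\rm cl}=A_3\eta_{\rm cl}^2$ and $\Lambda_{\rm out}=A_{J-1}\eta_{\rm out}^2$, with $\Lambda_{\rm out}=\infty$ for a tame index.*

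A single jump gives $A_d\le1/2$. If every $|x_t-x_{t-1}^d|$ is at most $1/4$ then every $|x_t|$ is at most $1/2$, so $A_d\ge1/32$.

**Theorem 1** *Assume A1–A4. The following limits hold in probability over the data.*

*(a) If $\limsup\Lambda_{\rm out}/\Lambda_{\rm cl}<1$, then*
$$F_{\rm out}/F\to1\quad\text{and}\quad-\log F/\Lambda_{\rm out}\to1 .$$

*(b) If $\limsup\Lambda_{\rm cl}/\Lambda_{\rm out}<1$, then*
$$F_{\rm cl}/F\to1,\quad F_{\rm out}/F\to0\quad\text{and}\quad-\log F/\Lambda_{\rm cl}\to1 .$$

The proof is in the appendix. The recursions (2) describe averages over the data, and such averages could be dominated by exceptional data sets. A separate stability argument shows that they are not.

## 4 Comparison of indices

In this section $S$ is given by (1), A4 holds and $q=\mu^2/(1+\mu^2)$. Writing $H_j$ for the monic Hermite polynomials, we have $\kappa=\mathbb EH_4(S)=-2q^2$ and $\mathbb EH_6(S)=16q^3$.

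### 4.1 Switch points of polynomial indices

Consider Nason's experiment with an outlier of mass $\epsilon=1/n$ at height $\eta$, and score a sphered projection $Y$ by $|\mathbb EG(Y)-\mathbb EG(Z)|$. The score of the cluster axis tends to $I_H=|\int_0^1h|$, which is positive under A3.

The sphered outlier axis has the law of $\vartheta B+\sqrt{1-\vartheta^2}Z$. Here $B$ is a standardized Bernoulli($\epsilon$) variable and $\vartheta^2/(1-\vartheta^2)=\epsilon(1-\epsilon)\eta^2$. Its $j$th Hermite moment is $\vartheta^j\mathbb EH_j(B)$, where $\mathbb EH_2(B)=0$ and $\mathbb EH_j(B)\sim n^{j/2-1}$ for even $j\ge4$.

The outlier score is thus the modulus of a polynomial in $\vartheta\sqrt n$, with coefficients $O(1/n)$ and leading coefficient asymptotic to $\gamma/(Jn)$. For large $n$ it crosses the cluster score once, at
$$\eta^*\sim(JnI_H/|\gamma|)^{1/J}.\tag{3}$$

### 4.2 Kurtosis

For $G(x)=x^4/4$ we have $h(m)=\kappa m^3$, $\sigma^2=6$ and $\eta^*\sim(|\kappa|n)^{1/4}$. Hence
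$$\Lambda_{\rm out}=A_3\sqrt{6n/P},\qquad\Lambda_{\rm cl}=\frac{A_3}{|\kappa|}\sqrt{6P^3/n},\qquad\frac{\Lambda_{\rm out}}{\Lambda_{\rm cl}}=\frac{|\kappa|n}{P^2}\sim\Big(\frac{\eta^*}{\sqrt P}\Big)^4 .$$

**Corollary 1** *For kurtosis, the outlying proportion tends to one if $\limsup\eta^*/\sqrt P<1$, and to zero if $\liminf\eta^*/\sqrt P>1$.*

Since $\sqrt P$ is the distance of the pseudo-outliers, Nason's prediction is exact.

### 4.3 Higher moments

For a polynomial of degree $J$, rearranging the definitions gives $\Lambda_{\rm out}/\Lambda_{\rm cl}=(n/n_G)^{J/(2J-4)}$, where
$$n_G=\Big(\frac{A_3\sigma}{A_{J-1}|\beta|}\Big)^{2-4/J}\Big(\frac{|\gamma|}{\sigma}\Big)^{4/J}P^{3-4/J}.\tag{4}$$

**Corollary 2** *For a polynomial index satisfying A2 and A3, the outlying proportion tends to one if $\limsup n/n_G<1$, and to zero if $\liminf n/n_G>1$.*

For $J\ge6$, (3) gives $\eta^*/\sqrt P\to0$ throughout the range A4. The switch point then predicts outliers at every sample size, and above $n_G$ it is wrong.

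It can also reverse a ranking. The index $G_x=H_4+xH_6$ has
$$h(m)=-8q^2m^3(1-12xqm^2),$$
so A3 holds for $0<|x|<1/12$. By (3), $\eta^{*6}/n\to2q^2(1-8qx)/|x|$. By (4), $n_G$ is proportional to $(\sigma|\gamma|)^{2/3}$, where $\sigma^2=96+4320x^2$ and $\gamma=6x$, so it increases with $|x|$.

Choose $0<x<x'<1/12$ with $1/x-1/x'<16q$. Then $G_{-x'}$ has the larger switch point. Yet if $n/P^{7/3}$ converges to a value strictly between the two critical constants, the outlying proportion tends to one for $G_{-x'}$ and to zero for $G_x$.

### 4.4 Tame indices

The functions $-e^{-y^2/2}$, $\log\cosh y$, $\log(1+y^2)$ and $-\cos(2\arctan y)$ are tame. The first two are standard in FastICA, and the third is a Student's $t$ log-likelihood up to constants. The fourth generates the first cosine coefficient in Nason's expansion of his $t$ index.

Up to an additive constant, each has the form $\int(1-e^{-xy^2})\,\pi(dx)$ for a positive measure $\pi$ with finite second moment. For $\log\cosh$ this follows from the product formula for $\cosh$. With $v=qm^2$, direct calculation gives
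$$\frac{d}{dv}\log\mathbb Ee^{-xY_m^2}=-\frac{2x^2v}{\{1+2x(1-v)\}^2}.$$
So $h(m)/m^3$ extends to a positive continuous function on $[0,1]$, and A3 holds.

**Corollary 3** *For these four indices and every $\mu>0$, the outlying proportion tends to zero throughout the range A4.*

## 5 Conclusions and further work

Under our assumptions, the outlying proportion is decided by the smaller of two escape costs. The switch point makes the same decision for kurtosis, but need not do so for higher moments. Tame indices remove the competition from pseudo-outliers.

The results are asymptotic and concern runs that stop, which form a superpolynomially small fraction of all runs in this range. We have not treated the critical case $\Lambda_{\rm out}/\Lambda_{\rm cl}\to1$, other optimizers, or projections into several dimensions. Nor have we treated nonlinear functions of several moments, such as Nason's full $t$ expansion.

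## A Proof of Theorem 1

Let $(\eta,\Lambda)$ be $(\eta_{\rm out},\Lambda_{\rm out})$ in case (a), and $(\eta_{\rm cl},\Lambda_{\rm cl})$ in case (b). For large $P$ we have $\eta\le4\min(\eta_{\rm cl},\eta_{\rm out})$. For a tame index put $J=4$ and read terms divided by $\eta_{\rm out}$ as zero. Set
$$d=J-1,\qquad\lambda=T\log n=P^{o(1)},\qquad a=c/(100J),\qquad\tau=P^{-a/4}.$$

Constants $C$ and $c'>0$ may change from line to line. We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le\lambda^Cy$ for large $P$. Write $|v|_N=(\sum_{i\in N}v_i^2)^{1/2}$ and $|v|_\infty=\max|v_i|$. The definitions and A4 give
$$\eta_{\rm cl}/\sqrt P\asymp b^{1/2},\qquad\eta_{\rm cl}/\sqrt n\asymp b^{3/2},\qquad\max(b^{1/2},\eta_{\rm cl}^{-1},\eta_{\rm out}^{-1})\le P^{-20a},$$
and, for each fixed $M$,
$$|g'(x)|+|g''(x)|\le C/b\qquad\text{when }|x|\le M\eta_{\rm out}.\tag{5}$$

### A.1 Estimates valid for all projections

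Call $N\subset\{1,\dots,n\}$ *sparse* if $\#N\le P/\lambda$. Let $y^\flat$ be $y$ clipped to $[-4\lambda,4\lambda]$. Note that $\Pi\delta_i=p_{ii}p_i/n$, and that $y_i=p_{ii}\langle p_i,y\rangle$ for $y\in V$.

**Lemma 1 (Typical data)** *With probability tending to one, the following hold uniformly over unit $y\in V$, sparse $N$ and $i$.*

*(i) At most $CP/\lambda^2$ coordinates of $y$ exceed $\lambda$ in modulus, and $|y|_N\le C\sqrt P$. Hence $\|\Pi v\|\le Cb\|v\|$ for $v$ supported on $N$.*

*(ii) $|s_i|\le2\lambda$, $p_{ii}\sim\sqrt P$ and $|p_i|_{N\setminus\{i\}}=o(\sqrt P)$.*

*(iii) With $m=m(y)$,*
$$\|\Pi g(y^\flat)-\langle g'(y^\flat),1\rangle y-h(m)s\|\prec b.$$
*If $|m|\le1/2$, then for every unit $v\in V$ orthogonal to $y$,*
$$\|\Pi\{g'(y^\flat)v\}-\langle g'(y^\flat),1\rangle v-\langle g''(y^\flat),v\rangle y\|\prec b+m^2.$$

**Proof:** Let $X$ have rows $X_i$. We use two standard facts (Vershynin, 2018, Chapter 4). With probability tending to one, the sample mean and covariance are within $Cb$ of $0$ and $I$. A given $k\times P$ submatrix has norm at most $C(\sqrt P+\sqrt k+x)$ with probability at least $1-2e^{-x^2}$.

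By the first fact, the projection along a sphered unit direction $w$ is $X\tilde w+\alpha1$, with $|\tilde w-w|+|\alpha|\le Cb$. The second fact and a union bound give $|y|_N^2\le C(P+\#N\log n)$ for all sets $N$. This implies (i).

For (ii), we have $|X_i|\sim\sqrt P$ uniformly, and $p_i=X(X_i/|X_i|+O(b))+O(b)1$. All the $|S_i|$, and all the $|X_j\cdot X_i|/|X_i|$ with $j\ne i$, are at most $C\sqrt{\log n}$ with probability tending to one. The $O(b)$ terms contribute $O(b\sqrt P)$ on a sparse set.

For (iii), consider the averages of
$$f\{(X_i\cdot w+\alpha)^\flat\}(X_i\cdot w'+\alpha')(X_i\cdot w''+\alpha''),\qquad f\in\{g,g',g''\},$$
with parameters in a bounded set. Bernstein's inequality on an $n^{-C}$-net of size $\exp\{O(P\log n)\}$ shows that they are uniformly within $O_\prec(b)$ of their expectations. Removing the clipping and the sphering errors changes these expectations by $O(b)$.

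For unit $w$, Stein's identity gives
$$\mathbb E\{X_1g(w\cdot X_1)\}-\mathbb E\{g'(w\cdot X_1)\}w=h(w_1)(1,0,\dots,0).$$
The sphered direction of $s$ is within $Cb$ of $(1,0,\dots,0)$, which proves the first bound. The second follows by differentiating the identity along the sphere, because $h'(m)=O(m^2)$. □

We call the data *typical* when these conclusions hold.

**Lemma 2 (Capture)** *Let the data be typical and let $y\in V$ be a unit vector.*

*(i) In case (b), suppose that $|m(y)|\ge P^{-a}$ and $|y|_\infty\le C\eta_{\rm out}$. Then the next two iterates are within $o(1)$ of $\pm s$.*

*(ii) In case (a), let $Y=|y_i|$ and $W=|y|_{\{j\ne i:\,|y_j|>4\lambda\}}$. Suppose that $Y\ge P^{1/2-a}/2$ and $W+\sqrt P|m(y)|=o(Y)$. Then the next two iterates are within $o(1)$ of $\pm p_i$.*

**Proof:** (i) By (5) and Lemma 1(i), the vector $g(y)-g(y^\flat)$ has sparse support and norm $O(1)$. Also $\langle g'(y)-g'(y^\flat),1\rangle=O(b)$. So $\Gamma(y)=h(m)s+O_\prec(b)$, and the next iterate is $\pm s+O_\prec(bP^{3a})$. Its coordinates are bounded by $2\lambda+O_\prec(bP^{1/2+3a})\le\eta_{\rm cl}$, so the argument can be repeated.

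(ii) Lemma 1 gives
$$\Gamma(y)=\{g(y_i)-g(y_i^\flat)\}p_{ii}p_i/n+h(m)s+O_\prec(b)+O(W^d\sqrt P/n+Y^{d-1}/n).$$
The first term has norm of order $Y^d\sqrt P/n$. This is at least $c'(Y/\sqrt P)^3$, because $Y\ge\eta_{\rm out}$, $\eta_{\rm out}^{d-1}\asymp1/b$ and $\eta_{\rm out}^2\le CbP$. It therefore dominates all the other terms. The next iterate is $\pm p_i+o(1)$, which again satisfies the hypotheses by Lemma 1(i) and (ii). □

**Lemma 3 (Stability)** *Fix $K$ and $M$, and put $\omega=\tau^{1/5}\eta/\sqrt n$. Let $V$ be typical and $V=OV'$, where $O$ is orthogonal, fixes $1$ and $s$, and satisfies $\|O-I\|_{\rm op}\le\omega$. Suppose that iterates $y'_t$ in $V'$, with update $\Gamma'$, satisfy*
$$|y_t'|_\infty\le M\eta_{\rm out},\qquad\sqrt P|m(y_t')|\le M\eta_{\rm cl},\qquad\|\Gamma'(y_t')\|\ge\sigma b/2\qquad(t<K).\tag{6}$$
*Then the iterates in $V$ started from $y_0=Oy_0'$ satisfy*
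$$|y_K-y_K'|_\infty+\sqrt P\,|m(y_K)-m(y_K')|=o(\eta).$$

**Proof:** Put $\bar y_t=Oy_t'$. The Euclidean distance between $\bar y_t$ and $y_t'$ is at most $\tau^{1/5}\eta$. Off a sparse set both vectors are bounded by $2\lambda$, and on that set (5) applies. Lemma 1(i) therefore gives
$$\|g(y_t')\|\prec1,\qquad\|\Pi\{g(y_t')-g(\bar y_t)\}\|\prec\omega,\qquad\langle g'(y_t')-g'(\bar y_t),1\rangle\prec\omega .$$
Since $O\Gamma'(y_t')=\Pi Og(y_t')-\langle g'(y_t'),1\rangle\bar y_t$, it follows that $\|O\Gamma'(y_t')-\Gamma(\bar y_t)\|\prec\omega$.

Suppose inductively that $\|y_t-\bar y_t\|\prec\omega/b=\tau^{1/5}\eta/\sqrt P$. On the arc between these two vectors, $|y|_\infty\le(M+1)\eta_{\rm out}$ and $m(y)^2\le Cb$. The derivative of $\Gamma$ along the arc is the second expression in Lemma 1(iii) without clipping. By (5) and Lemma 1(i), clipping changes it by $O(b)$. Hence $\|\Gamma(y_t)-\Gamma(\bar y_t)\|\prec\omega$.

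Normalizing and using (6) gives $\|y_{t+1}-\bar y_{t+1}\|\prec\omega/b$. Since $K$ is fixed and $|v|_\infty\le2\sqrt P\|v\|$ on $V$, the lemma follows. □

### A.2 Generating the data along a run

We use the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), applied to a random subspace. Condition on the sample $(S_i)$, which we also denote by $S$. Then $V$ is the sum of $\mathbb Rs$ and a uniformly random $(P-1)$-dimensional subspace of $\{1,s\}^\perp$.

Let $\xi_0,\dots,\xi_T$ be independent standard normal vectors in $\mathbb R^n$. Put
$$\nu_t=\|\rho(y_t)\|,\qquad r_t=\rho(y_t)/\nu_t,\qquad r_{-1}=0,\qquad m_t=m(y_t).$$
Let $1,s,\tilde\xi_0,\tilde r_0,\tilde\xi_1,\tilde r_1,\dots$ be the Gram–Schmidt orthonormalization of $1,S,\xi_0,r_0,\xi_1,r_1,\dots$, with arbitrary choices at degenerate steps. The run and the subspace can be generated together by
$$e_0=\tilde\xi_0,\qquad y_0\propto\zeta_0s+\chi e_0,\qquad e_{t+1}=b_t\tilde r_t+\sqrt{1-b_t^2}\,\tilde\xi_{t+1},\qquad\Pi\tilde r_t=b_te_{t+1}.$$
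Here $\zeta_0\sim N(0,1)$, $\chi^2\sim\chi^2_{P-1}$ and $b_t^2\sim{\rm Beta}\{(P-t-2)/2,(n-P-t-1)/2\}$ are independent of each other and of the $\xi_j$.

To justify this, note that the span of $1,s,\tilde\xi_0,\dots,\tilde r_{t-1},\tilde\xi_t$ is $\Pi$-invariant and meets $V$ in the span of $s,e_0,\dots,e_t$. By rotation invariance, the rest of $V$ is conditionally uniform in its orthogonal complement. The displayed formula is then the law of the projection of a given unit vector onto a uniform subspace. Consequently
$$\Gamma(y_t)=D(s)s+\sum_{j\le t}D(e_j)e_j+\nu_tb_t\langle r_t,\tilde r_t\rangle e_{t+1},\tag{7}$$
where $D(w)=\langle\rho(y_t),w\rangle-\langle\rho'(y_t),1\rangle\langle y_t,w\rangle$.

From now on put $\xi_i^*=\max_j|\xi_{j,i}|$ and $N=\{i:\xi_i^*>\lambda\}$, and write ${\rm Av}(v)=n^{-1}\sum_{i\notin N}v_i$. Call $1,S,\xi_0,\dots,\xi_T$ the *basic* vectors. Expectations of expressions in basic vectors refer to a generic row, with all coefficients held fixed. Define
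$$\zeta_{t+1}=\frac1{\sigma\sqrt n}\sum_iS_i\,\rho(\xi_{t,i})1\{|\xi_{t,i}|\le\lambda\}.$$

Let $\mathcal G$ be the event that the following hold.

* **G1.** $\#N\prec\eta_{\rm cl}^2$ and $|\xi^*|_N\prec\eta_{\rm cl}$.
* **G2.** $\zeta_0\prec\eta_{\rm cl}$, $\chi/\sqrt P-1\prec\sqrt b$, and $b_t/b-1\prec\sqrt b$ for all $t$.
* **G3.** ${\rm Av}(\Phi)-\mathbb E\Phi\prec b^{3/2}$ for every $\Phi=f_1(\ell)f_2(\ell')ww'$. Here $f_1,f_2\in\{1,\rho,\rho',\rho''\}$, the vectors $w,w'$ are basic, and $\ell,\ell'$ are combinations of basic vectors with absolute coefficient sum at most 2.

There is a set $\mathcal S$ of samples, of probability tending to one, on which $|S|_\infty\le\lambda$, the first two sample moments are within $\lambda/\sqrt n$ of 0 and 1, and
$$\mathbb P(\mathcal G^c\mid S)\le\exp(-\lambda\eta_{\rm cl}^2).\tag{8}$$
Indeed, G1 follows from $\mathbb E\exp(\frac14\sum_{i,j}\xi_{j,i}^21\{|\xi_{j,i}|>\lambda\})\le2$, and G2 follows from chi-squared tail bounds. For G3, truncate $S$ at $\lambda$ as well, and apply Hoeffding's inequality on a net of $e^{O(\lambda)}$ coefficient vectors. The truncation bias is smaller than any power of $n$. This gives failure probability at most $\exp(-3\lambda\eta_{\rm cl}^2)$, and Markov's inequality over $S$ yields (8). We assume $S\in\mathcal S$ from now on.

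Define
$$R_t=\max_{j\le t}\max(\eta_{\rm cl},\,|u_j|,\,b|r_{j-1}|_N),\qquad\varepsilon_t=R_t/\sqrt P\le1 .$$
Let $\mathcal L_t(x)$ be the set of linear combinations of $1,S,\xi_0,\dots,\xi_t,br_0,\dots,br_{t-1}$ with coefficients at most $x$ in modulus.

**Lemma 4 (One step)** *On $\mathcal G$, if $t<T$ and $\varepsilon_t\le P^{-a}$, then*
$$y_{t+1}\in m_{t+1}s+\sqrt{1-m_{t+1}^2}\,\{\xi_{t+1}+br_t+\mathcal L_{t+1}(\varepsilon_t^{3/4})\},\tag{9}$$
$$u_{t+1}=\sqrt{1-m_{t+1}^2}\,\frac\sigma{\nu_t}\Big[\zeta_{t+1}+\{{\rm sgn}\,\beta+O_\prec(\tau^2)\}\frac{u_t^3}{\eta_{\rm cl}^2}\Big]+O_\prec(\tau^2R_{t+1}),\tag{10}$$
$$\nu_t^2(1-|r_t|_N^2/n)=\sigma^2+O_\prec(\tau^2).\tag{11}$$
*Moreover $\|\Gamma(y_t)\|\ge\sigma b/2$, $\langle y_t,y_{t+1}\rangle=o(1)$, and $|y_{t+1,i}|\le4\lambda$ for $i\notin N$.*

**Proof:** Write $\varepsilon=\varepsilon_t$, $\Delta=\varepsilon^{3/4}$ and $\nu=\nu_t$. Note that $b\le C\varepsilon^2$ and $\Delta^2\le\varepsilon$. We use induction on $t$. The earlier steps, or G1–G3 when $t=0$, give
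$$y_j,\,e_j\in\xi_j+br_{j-1}+\mathcal L_j(2\Delta)\qquad(j\le t).\tag{12}$$
They also give $|y_{j,i}|\le4\lambda$ off $N$, and $\nu_j\ge\sigma/2$ for $j<t$. The new error coefficients will be $O_\prec(\varepsilon)$, which is smaller than $\Delta$. The implied constants therefore do not accumulate with $t$.

Let $\ell_j$ be the part of $y_j$ in (12) made of basic vectors, and write $\ell_t=\alpha1+\alpha_SS+\sum_{j\le t}\alpha_j\xi_j$. Off $N$ we have $y_t=\xi_t+O_\prec(\Delta)$ coordinatewise. So G3 gives (11), and $\nu\ge\sigma-o(1)$.

*Step 1: removing the nonlinear terms.* Under the normal law, $\rho$ is orthogonal to polynomials of degree at most two, $\rho'$ to those of degree at most one, and $\rho''$ to constants. It follows that, for $l<t$, basic $w$ and $f\in\{\rho,\rho',\rho''\}$,
$$\mathbb E\{f(\ell_t)\rho(\ell_l)w\}\prec\Delta^2.\tag{13}$$
To see this, expand about $(\xi_t,\xi_l)$. The constant term and the first-order terms $\mathbb E\{f'(\xi_t)\rho(\xi_l)ww'\}$ vanish on integrating over $\xi_l$. So do the terms $\mathbb E\{f(\xi_t)\rho'(\xi_l)ww'\}$, unless $w=w'=\xi_l$. In that case the factor $\mathbb Ef(\xi_t)$ vanishes.

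Off $N$, for $f\in\{\rho,\rho'\}$, Taylor expansion gives
$$f(y_t)=f(\ell_t)+b\sum_{l<t}c_lf'(\ell_t)\rho(\ell_l)+O_\prec(b^2)$$
with bounded $c_l$. Thus G3 and (13) imply
$${\rm Av}\{f(y_t)w\}={\rm Av}\{f(\ell_t)w\}+O_\prec(b\Delta^2)=\mathbb E\{f(\ell_t)w\}+O_\prec(b\varepsilon).\tag{14}$$
By G1 and the Cauchy–Schwarz inequality, the rows in $N$ contribute $O_\prec(\nu\varepsilon_{t+1}b^{3/2})$ to $\langle\rho(y_t),w\rangle$. Since $|\rho'|\le C(1+|\rho|)$, they contribute $O_\prec(\nu b^{3/2})$ to $\langle\rho'(y_t),1\rangle$.

*Step 2: near orthogonality.* The Gram matrix of the basic vectors is $I+O_\prec(b^{3/2})$. Hence $\|y_t\|=1$ forces $\alpha_t=1+O_\prec(\Delta^2)$. In the expansions of $\mathbb E\{\rho(\ell_t)w\}$ and $\mathbb E\rho'(\ell_t)$ about $\xi_t$, the constant terms vanish, and the only surviving first-order terms carry the factor $\alpha_t-1$. Both expectations are therefore $O_\prec(\Delta^2)$. Step 1 now gives
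$$\langle r_t,w\rangle\prec\varepsilon\ \ (w\text{ basic}),\qquad\langle r_t,\xi_j\rangle\prec b\varepsilon\ \ (j>t),\qquad\langle r_t,r_l\rangle\prec\varepsilon\ \ (l<t).\tag{15}$$
The second bound uses $\mathbb E\{\rho(\ell_t)\xi_j\}=0$. The third uses (13) and G3 off $N$, and $|r_l|_N/\sqrt n\le\varepsilon$ on $N$.

The bounds (15) also hold at earlier times. Hence $\tilde r_t-r_t$ and $\tilde\xi_{t+1}-\xi_{t+1}$ are combinations of the original vectors with coefficients $O_\prec(\varepsilon)$ and $O_\prec(b\varepsilon)$ respectively. With G2 this yields
$$e_{t+1}\in\xi_{t+1}+br_t+\mathcal L_{t+1}\{O_\prec(\varepsilon)\},\qquad b_t\langle r_t,\tilde r_t\rangle=b\{1+O_\prec(\varepsilon)\}.\tag{16}$$
Also, the inner product of $y_t$ or $e_j$ with a basic vector equals its coefficient in (12), up to $O_\prec(b\varepsilon)$. In particular $\alpha$, $\alpha_S-m_t$ and the coefficients of $1$ and $S$ in $e_j$ are all $O_\prec(b\varepsilon)$.

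*Step 3: the old directions.* Stein's identity gives $\mathbb E\{\rho(\ell_t)\xi_j\}=\alpha_j\mathbb E\rho'(\ell_t)$. So Steps 1 and 2 give $D(\xi_j)\prec\nu b\varepsilon$. They also show that $D(1)$, $D(S)$ and $D(r_l)$, for $l<t$, are $O_\prec(\nu\varepsilon)$. By (12) and the last sentence of Step 2, $D(e_j)\prec\nu b\varepsilon$ for $j\le t$.

By (7) and (16), the component of $\Gamma(y_t)$ orthogonal to $s$ is therefore
$$\nu b\Big\{e_{t+1}+\sum_{j\le t+1}O_\prec(\varepsilon)e_j\Big\}.$$
This proves (9) and the final three assertions. Together with (16), it continues the induction (12).

*Step 4: the cluster direction.* Integrating G3 along the segment from $\xi_t$ to $\ell_t$ gives
$${\rm Av}\{\rho(\ell_t)S\}-\mathbb E\{\rho(\ell_t)S\}={\rm Av}\{\rho(\xi_t)S\}+O_\prec(\Delta b^{3/2}).$$
By G1, the last average is $\sigma\zeta_{t+1}/\sqrt n+O_\prec(b^3)$. In particular $\zeta_{t+1}\prec\eta_{\rm cl}$, by G3.

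Write $\ell_t=\alpha_SS+Q$, where $Q$ is normal with mean $\alpha$ and variance $1+O_\prec(\Delta^2)$. Taylor expansion gives
$$\mathbb E\{S\rho(\ell_t)-\alpha_S\rho'(\ell_t)\}=\tfrac12\alpha_S^2\,\mathbb ES^3\,\mathbb E\rho''(Q)+\tfrac\kappa6\alpha_S^3\,\mathbb E\rho'''(Q)+O(\alpha_S^4).$$
Since $\rho''$ is odd, $\mathbb E\rho''(Q)=O(|\alpha|)$. Now use the first equality in (14) for $\langle\rho(y_t),S\rangle$ and the second for $\langle\rho'(y_t),1\rangle$. Replacing $S$ by $s$ costs $O_\prec(\nu\varepsilon/\sqrt n)$. We obtain
$$D(s)=\beta m_t^3\{1+O_\prec(\Delta)\}+\sigma\zeta_{t+1}/\sqrt n+O_\prec\{\nu b(\Delta^2+\varepsilon\varepsilon_{t+1})\}.$$
By Step 3, $m_{t+1}=\sqrt{1-m_{t+1}^2}\,\{1+O_\prec(\varepsilon)\}D(s)/(\nu b)$. Multiplying by $\sqrt P$ and using $\varepsilon^{1/2}\le\tau^2$ gives (10). □

Let $t^*$ be the first $t\le T$ with $\varepsilon_t>P^{-a}$, and put $t^*=\infty$ if there is none. Put $Y_{t,i}=\max_{j\le t}|y_{j,i}|$. When $t<T$ and $t+1<t^*$, (11) gives $\nu_t=\sigma+O_\prec(\tau^2)$. Thus (9) and (10) give the precise form of (2):
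$$y_{t+1,i}=\xi_{t+1,i}+{\rm sgn}(\gamma)\frac{y_{t,i}^d}{\eta_{\rm out}^{d-1}}+O_\prec(\tau^2)\Big(1+\xi_i^*+Y_{t,i}+\frac{Y_{t,i}^d}{\eta_{\rm out}^{d-1}}\Big),\tag{17}$$
$$u_{t+1}=\zeta_{t+1}+{\rm sgn}(\beta)\frac{u_t^3}{\eta_{\rm cl}^2}+O_\prec(\tau^2)\Big(R_{t+1}+\frac{|u_t|^3}{\eta_{\rm cl}^2}\Big).\tag{18}$$
Both also hold for $t=-1$, with $y_{-1}=0$ and $u_{-1}=0$.

### A.3 Which runs stop

Given $S$, the $\zeta_t$ are independent. For $t\ge1$, $\zeta_t$ is a sum of independent centred terms of size $O_\prec(n^{-1/2})$, with total variance $1+O(\tau^2)$. So its cumulant generating function has second derivative $1+O(\tau^2)$ on $[-\lambda\eta_{\rm cl},\lambda\eta_{\rm cl}]$.

Let $\psi$ be any $\zeta_t$ or $\xi_{t,i}$, and fix $z$ and $M$. Exponential tilting with Chebyshev's inequality, and Chernoff's bound, give
$$\begin{aligned}\mathbb P(|\psi-\eta z|\le\tau\eta\mid S)&\ge\exp\{-(z^2/2+C\tau)\eta^2\},\\ \mathbb P(|\psi-\eta z|\le M\tau^{1/2}\eta\mid S)&\le\exp\{-(z^2/2-C\tau^{1/2})\eta^2\}.\end{aligned}\tag{19}$$

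The *contestants* are the cluster and, for a polynomial index, the $n$ rows. The cluster has position $u_t$, energy $\frac12\sum_t\zeta_t^2$ and cost $\Lambda_{\rm cl}$. Row $i$ has position $y_{t,i}$, energy $\frac12\sum_t\xi_{t,i}^2$ and cost $\Lambda_{\rm out}$. Those with cost $\Lambda$ are *favoured*.

For fixed $x>0$, a contestant of cost $\Lambda'$ has energy at least $x\Lambda'$ with conditional probability at most $\exp\{-(x-o(1))\Lambda'\}$. This follows from Chernoff's bound on a fine net of $e^{O(T)}$ directions in $\mathbb R^{T+1}$.

Fix $0<\theta<1/10$, small enough that the larger cost eventually exceeds $(1+4\theta)\Lambda$. A contestant is *active* if its energy is at least $1-\theta$ times its cost. A run is *regular* if $\mathcal G$ holds, at most one contestant is active, and any active contestant is favoured and has energy at most $2\Lambda$. The rows have independent energies and $\log n=o(\Lambda)$, so
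$$\mathbb P(\text{not regular}\mid S)\le e^{-(1+2\theta)\Lambda},\qquad\mathbb P(\text{some contestant is active}\mid S)\le e^{-(1-\theta-o(1))\Lambda}.\tag{20}$$

**Lemma 5 (Regular runs)** *Consider a regular run on typical data, with $P$ large.*

*(i) If it stops, then some contestant is active. The returned vector is within $o(1)$ of $\pm p_i$ for some $i$ in case (a), and of $\pm s$ in case (b).*

*(ii) If a favoured contestant has position at least $10\eta$ in modulus at a fixed time $K$, then the run stops.*

**Proof:** We use the following *barrier property*. Suppose that $x_{-1}=0$ and that $|x_t|$ first reaches 1 at some time not exceeding $T$. If $|x_t|\le|x_{t-1}|^d+|z_t|+o(T^{-1/2})$ up to that time, then $\frac12\sum z_t^2\ge A_d-o(1)$. This follows by comparison with the recursion in which equality holds.

*Inactive rows.* For such a row $\xi_i^*\le\eta_{\rm out}$. The barrier property and (17) give $|y_{t,i}|<\eta_{\rm out}$ for $t<t^*$. If $\lambda+\xi_i^*<\eta_{\rm out}/8$, induction in (17) gives the better bound $|y_{t,i}|\le4(\lambda+\xi_i^*)$. This also covers every row for a tame index.

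In either case, (5) and (9) imply
$$|y_{t,i}|+b|r_{t-1,i}|\le C(\lambda+\xi_i^*)\qquad(t\le t^*).\tag{21}$$
Let $U_t=\max_{j\le t}|u_j|$. Let $B_t=\max_{j\le t}b|r_{j-1,i}|$ if row $i$ is active, and $B_t=0$ if no row is active. By G1 and (21),
$$R_t\le U_t+B_t+O_\prec(\eta_{\rm cl})\qquad(t\le t^*).\tag{22}$$

*An inactive cluster.* For $t\le\min(t^*,T)$ we claim that
$$B_t\le\eta_{\rm cl}/\tau\quad\Longrightarrow\quad t<t^*\ \text{ and }\ U_t<\eta_{\rm cl}.\tag{23}$$
Inductively, (10) and (22) give $U_t\le C\eta_{\rm cl}$ and $R_t\prec\eta_{\rm cl}/\tau$, so $t<t^*$. The errors in (18) up to time $t$ are then $O_\prec(\tau\eta_{\rm cl})$, and the barrier property gives $U_t<\eta_{\rm cl}$.

If no contestant is active, (23) shows that $t^*=\infty$. By Lemma 4 the run then does not stop.

*Growth.* The noise terms of an active contestant are at most $2\eta$ in modulus. Let $x_t$ be its position divided by $\eta$. Once $|x_t|\ge10$, equations (17), (18) and (22) give $|x_{t+1}|\ge x_t^2$ for as long as $t+1<t^*$. So the hypothesis of (ii) forces $t^*\le K+C\log\log P\le T-2$.

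By Lemma 4 the run cannot stop before time $t^*+1$. It therefore remains only to show that Lemma 2 applies to $y_{t^*}$ whenever $t^*\le T$.

*Capture in case (b).* No row is active. So (21) gives $|u_{t^*}|=R_{t^*}>P^{1/2-a}$ and $|y_{t^*}|_\infty\le C\eta_{\rm out}$, as required.

*Capture in case (a).* The cluster is inactive. By (23), some row $i$ is active and $B_{t^*}>\eta_{\rm cl}/\tau$. We show by induction that $U_t\le\tau^{1/2}B_t$ whenever $t\le t^*$ and $B_t>\eta_{\rm cl}/\tau$. By (10) and (22),
$$|u_t|\le C\eta_{\rm cl}+\frac{2\sigma|u_{t-1}|^3}{\nu_{t-1}\eta_{\rm cl}^2}+\tau(U_t+B_t).$$
If $B_{t-1}\le\eta_{\rm cl}/\tau$, the middle term is at most $C\eta_{\rm cl}$, by (23).

Otherwise row $i$ is already in its growth phase, and (17) gives $|y_{t-1,i}|\sim B_{t-1}\gg\eta_{\rm out}$. Since $d\ge3$,
$$B_t\ge b|r_{t-1,i}|\ge\frac{\sigma|y_{t-1,i}|^3}{2\nu_{t-1}\eta_{\rm out}^2}.$$
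The induction hypothesis and $\eta_{\rm out}\le4\eta_{\rm cl}$ then bound the middle term by $C\tau^{3/2}B_t$. In both cases $|u_t|\le C\tau B_t+\tau U_t$. As $U_{t-1}\le\tau^{1/2}B_t$, the induction is complete.

Since $i\in N$, we have $B_{t^*}\le R_{t^*}$, and so $U_{t^*}=o(R_{t^*})$. Because $R_t$ increases at time $t^*$,
$$R_{t^*}=b|r_{t^*-1}|_N=b|r_{t^*-1,i}|+O_\prec(\eta_{\rm cl}).$$
Now (9) gives $|y_{t^*,i}|\sim R_{t^*}>P^{1/2-a}$. The other coordinates exceeding $4\lambda$ lie in $N$, and by (21) their Euclidean norm is $O_\prec(\eta_{\rm cl})$. Lemma 2(ii) applies. □

### A.4 Counting starts for a fixed data set

The next proof strengthens a weak second moment bound by concentration of measure, a device used by Frieze (1990) for random graphs. We need the following inequality (Gromov and Milman, 1983; Ledoux, 2001). For Haar measure on $SO(k)$, the Hilbert–Schmidt distance and any measurable set $\mathcal A$,
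$$\mathbb P(\mathcal A)\,\mathbb P\{{\rm dist}(O,\mathcal A)\ge\omega\}\le Ce^{-c'k\omega^2},\tag{24}$$
with absolute constants.

**Lemma 6 (Enough starts)** *There is a fixed $K$ such that, with probability tending to one over the data, a fraction at least $\exp\{-(1+\frac23\theta)\Lambda\}$ of the starts give some favoured contestant a position of modulus at least $10\eta$ at time $K$.*

**Proof:** Follow row 1 in case (a) and the cluster in case (b). Let $\pi_t$ and $\psi_t$ be its position and noise. Let $\pm x^{d'}$ be the drift in its rescaled recursion (17) or (18).

Choose a fixed path $x_{-1}=0,x_0,\dots,x_K$, with increments $z_t=x_t\mp x_{t-1}^{d'}$, such that $|x_K|\ge11$ and $A':=\frac12\sum z_t^2$ satisfies
$$\Lambda\le A'\eta^2\le(1+\theta/2)\Lambda .$$
To obtain one, take a nearly optimal path ending strictly above 1 and extend it with zero increments. Alternate its signs if the drift is negative.

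Put $M=1+\max|x_t|$. Let $H$ be the fraction of starts whose iterates satisfy (6) and $|\pi_t/\eta-x_t|\le\tau^{1/2}$ for all $t\le K$.

*First moment.* Suppose that the run is regular and that $|\psi_t-\eta z_t|\le\tau\eta$ for $t\le K$. The followed contestant is active, so all others are inactive. The bounds on inactive contestants in the proof of Lemma 5 do not use typicality.

Inductively, (10), (22) and (23) give $t<t^*$, and then (17) or (18) gives $|\pi_t/\eta-x_t|\le C\tau$ for $t\le K$. Condition (6) follows from those bounds and Lemma 4. Hence, by (19) and (20),
$$\mathbb E(H\mid S)\ge\exp\{-(A'+C\tau)\eta^2\}.$$

*Second moment.* Generate two runs on the same data consecutively, at times $0,\dots,K$ and $K+1,\dots,2K+1$, keeping the same $\lambda$. Omit $r_K$ from the orthonormalization and set it to zero. Take
$$e_{K+1}=\tilde\xi_{K+1},\qquad y_{K+1}\propto\zeta_{K+1}s+\sum_{j\le K}\zeta_j'e_j+\chi'e_{K+1},$$
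where $\zeta_{K+1}$ and the $\zeta_j'$ are now fresh standard normals, and $\chi'^2\sim\chi^2_{P-K-2}$. This is an independent uniform start in $V$.

Add the analogues of G2 for these variables to $\mathcal G$, which preserves (8). Then (9) and (12) hold across the restart, and $u_{K+1}=\zeta_{K+1}\{1+O_\prec(\sqrt b)\}$. So the induction in Lemma 4 continues. The recursions (17) and (18) hold, with no drift term at the restart.

Suppose that $\mathcal G$ holds and that both starts are counted by $H$. By (5), (6) and (9), $b|r_t|_N\le C|y_t|_N\prec R_t$. Since $K$ is fixed, $R_t\prec\eta_{\rm cl}$ throughout both runs. Thus (17) or (18) forces each of the $2K+2$ independent noise terms to lie within $C\tau^{1/2}\eta$ of its prescribed value. By (8) and (19),
$$\mathbb E(H^2\mid S)\le\exp\{-(2A'-C\tau^{1/2})\eta^2\}.$$

*Transfer to typical data.* Let $\mathcal A$ be the set of subspaces for which $H\ge\frac12\mathbb E(H\mid S)$. The Paley–Zygmund inequality gives $\mathbb P(\mathcal A\mid S)\ge\exp(-C\tau^{1/2}\eta^2)$.

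Apply (24) to the rotations of $\{1,s\}^\perp$, with $\omega$ as in Lemma 3. Here $n\omega^2=\tau^{2/5}\eta^2$ tends to infinity and dominates $\tau^{1/2}\eta^2$. So, with probability tending to one, $V$ is typical and equals $OV'$ for some $V'\in\mathcal A$ and some such rotation with $\|O-I\|_{\rm op}\le\omega$.

The map $O$ preserves the uniform measure on starts. By Lemma 3, it sends every start counted by $H$ in $V'$ to a start in $V$ with $|\pi_K|\ge10\eta$. □

**Proof:** (of Theorem 1). Apply Markov's inequality to (20). With probability tending to one, the data are typical, the conclusion of Lemma 6 holds, and
$$\mathbb P(\text{not regular}\mid\text{data})\le e^{-(1+3\theta/2)\Lambda},\qquad\mathbb P(\text{some contestant is active}\mid\text{data})\le e^{-(1-3\theta/2)\Lambda}.$$
Lemmas 5 and 6 then give
$$e^{-(1+\theta)\Lambda}\le F\le e^{-(1-2\theta)\Lambda}.$$
Among the runs that stop, the irregular ones therefore form a proportion at most $e^{-\theta\Lambda/2}$. By Lemma 5(i), all the others return a projection within $o(1)$ of the favoured type. In case (b) such a projection is not outlying, because $\langle s,p_i\rangle=s_i/p_{ii}\to0$ uniformly in $i$. Since $\theta$ can be arbitrarily small, the theorem follows. □
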